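# Freezing delays specialization in soft-committee machines: the $NK^3$ law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-line learning in a soft-committee machine with $N$ inputs and $K$ orthonormal sigmoidal hidden units is analysed rigorously at finite training temperature $1/\beta$. The high-temperature theory predicts that the unspecialized metastable state disappears at $P=4\pi NK^2/\beta$ examples. For large $K$ we prove that this prediction is exact if $\beta K\to0$, and too small by an unbounded factor if $\beta K\to\infty$. The true threshold is of order $NK^2\max(1/\beta,K)$. At every fixed temperature the unspecialized state therefore survives up to $P\propto NK^3$, and it confines Monte Carlo training for a time exponential in $N$. The cause is a spin-glass freezing of the hidden units. No replica ansatz is used.

&nbsp;

The statistical mechanics of learning describes training on a fixed set of examples as relaxation towards a Gibbs distribution [1,2]. In layered networks this relaxation can stall in an unspecialized state, where no student unit prefers any teacher unit. This state is the plateau of on-line learning [3], and in off-line learning it stays metastable long after the equilibrium transition [4,5]. What matters for a local training process is the number of examples at which the plateau loses its stability.

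Biehl, Schlösser and Ahr [5] computed this number for large soft-committee machines in the limit $\beta\to0$. They found $P=4\pi NK^2/\beta$ and left low temperatures open. Ahr, Biehl and Urbanczik [6] gave a replica-symmetric treatment for $K\to\infty$ at fixed $P/(NK)$. In that limit the plateau never becomes unstable, but they noticed a transition inside it at which replicas become correlated. Later work has addressed other activation functions [7–9] and the thresholds of Bayes-optimal inference and message passing [10,11]. A principal component method specializes from a number of examples of order $NK^2$ [12]. To our knowledge, the stability limit of the plateau at finite temperature has not been determined, even heuristically.

This Letter determines it up to constant factors, and exactly for $\beta\ll1/K$. Cooling below $\beta\approx1/K$ brings no further gain, so the plateau outlives the spectral threshold by a factor of order $K$. The idea that glassiness makes sampling worse than the best efficient algorithms comes from physics analyses of spiked matrix and tensor models [13,14]. Rigorous free energy barriers are known for such Gaussian models [15,16]. Here we treat the actual training energy of a network, for which no Parisi formula is at our disposal.

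Student and teacher are $K\times N$ matrices $J$ and $B$ with orthonormal rows. For a standard Gaussian input $\xi\in\mathbb R^N$ their outputs are $\sigma(J\xi)$ and $\tau=\sigma(B\xi)$, where
$$\sigma(x)=K^{-1/2}\sum_{i=1}^K g(x_i). \tag{1}$$
In [5] the student vectors are only normalized. We impose orthogonality too, which is the value taken by the student overlaps in the large-$K$ solutions of [5,6].

The function $g$ is odd, smooth and bounded, with bounded derivatives. Let $c_p=\mathbb E g^{(p)}(X)$ for a standard normal $X$, and assume $c_1>0$ and $c_3\ne0$. Put
$$\Gamma(t)=\sum_p c_p^2t^p/p!,\qquad \tilde g(x)=g(x)-c_1x,\qquad \tilde\Gamma(t)=\Gamma(t)-c_1^2t .$$
Standard normals with correlation $t$ satisfy $\mathbb E g^{(l)}(X)g^{(l)}(X')=\Gamma^{(l)}(t)$. For $g(x)=\mathrm{erf}(x/\sqrt2)$ one has $c_3^2=1/(4\pi)$ and $\tilde\Gamma(1)=1/3-1/\pi$.

With $R=JB^T$, the training energy of $P$ independent examples and the generalization error are
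$$H=\frac12\sum_{\mu=1}^P\big(\sigma(J\xi^\mu)-\tau^\mu\big)^2,\qquad \varepsilon_g=\Gamma(1)-\frac1K\sum_{i,k}\Gamma(R_{ik}). \tag{2}$$
The Gibbs measure has density proportional to $e^{-\beta H}$ with respect to the uniform measure.

Let $e=(1,\dots,1)^T/\sqrt K$ and $\Pi=I-ee^T$. The *specialization* is the matrix $\Delta=R\Pi$, with Frobenius norm $\|\Delta\|$. It vanishes exactly when each student unit overlaps all teacher units equally.

To separate $\Delta$ from the other degrees of freedom, write $b=B^Te$ and $y=B\xi=w+ue$, where $w=\Pi y$ and $u=b\cdot\xi$. Let $\zeta$ be the projection of $\xi$ on the orthogonal complement of the rows of $\Pi B$. This space contains $b$ and has dimension $N-K+1$, and $\zeta$ is independent of $w$. Then
$$J\xi=\Delta w+(I-\Delta\Delta^T)^{1/2}z,\qquad z=U\zeta, \tag{3}$$
where $U$ has $K$ orthonormal rows in that space. For uniform $J$, the frame $U$ is uniform and independent of $\Delta$, whose density is proportional to $\det(I-\Delta\Delta^T)^{N/2-K}$. The quenched free energy at given specialization, multiplied by $\beta$, is thus
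$$F_N(\Delta)=-\frac12\ln\det(I-\Delta\Delta^T)-\frac1N\,\mathbb E\ln\int dU\,e^{-\beta H(\Delta,U)} . \tag{4}$$

We let $N\to\infty$ at fixed $K$, $\beta$ and $\alpha=P/(NK)$. (The $\alpha$ of [5] is our $\beta\alpha$.) Define
$$P_*=\frac{NK^2}{c_3^2\,\beta},\qquad \lambda=\frac P{P_*}=\frac{c_3^2\beta\alpha}K,\qquad \theta=\beta\sqrt\alpha .$$
For the error function, $P_*$ is the threshold of [5]. Given $0<\epsilon\le1/4$, call the parameters *admissible* if
$$\alpha\ge K^{1+\epsilon},\qquad \beta\alpha\ge K^\epsilon,\qquad \alpha,\beta\le K^{1/\epsilon}.$$

**Theorem 1.** *There are constants $c,C>0$, depending only on $g$, with the following property. For $K\ge K_0(\epsilon,g)$ and admissible $\alpha,\beta$ there is $\rho>0$ such that:*

*(a) If $P\le\max\{(1-\epsilon)P_*,\;cNK^3\}$, the plateau is stable. For every specialization with $\|\Delta\|\le\rho$,*
$$\liminf_{N\to\infty}\,\big(F_N(\Delta)-F_N(0)\big)\ge\tfrac\epsilon4\|\Delta\|^2 .$$

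*(b) If $P\ge\max\{(1+\epsilon)P_*,\;C\epsilon^{-2}NK^3\}$, it is unstable. For every multiple $\Delta$ of $\Pi$ with $\|\Delta\|\le\rho$,*
$$\limsup_{N\to\infty}\,\big(F_N(\Delta)-F_N(0)\big)\le-\tfrac\epsilon4\|\Delta\|^2 .$$

Part (a) assumes no symmetry of $\Delta$, so it also excludes the escape of a single unit. Below, $o(1)$ refers to $K\to\infty$, uniformly over admissible parameters.

**Theorem 2.** *In case (a), take any Markov chain that preserves the Gibbs measure and changes $\Delta$ by at most $\rho/2$ per step. Start it from the Gibbs measure conditioned on $\|\Delta\|\le\rho/2$. With probability tending to one as $N\to\infty$, it has $\varepsilon_g=\tilde\Gamma(1)+o(1)$ throughout the first $\exp(\epsilon\rho^2N/40)$ steps, whereas a sample from the full Gibbs measure has $\varepsilon_g=o(1)$.*

The mechanism is as follows. The teacher contributes a negative curvature $-\lambda$ to $F_N$. At high temperature only the entropy opposes it, with curvature $1$. However, the unexplained part of the labels also subjects each unit to a random potential, whose effective inverse temperature is $\theta$. For $\theta\gg1$ the units freeze in this potential, and the restoring curvature grows to order $\theta$. The condition $\lambda\approx\theta$ gives $\alpha\approx K^2$ for every $\beta$. The proof identifies the restoring curvature with an inverse susceptibility matrix and shows that every unit freezes. It then excludes soft collective modes.

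Write $L=\ln K$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $g$, except that $K^{O(1)}$ and $L^{O(1)}$ may depend on $\epsilon$. Constants $C_*$ may also depend on $K,\alpha,\beta$.

Fix $\|\Delta\|\le\rho$ and $t\in[0,1]$. We work with the measure $\langle\cdot\rangle$ on frames $U$ whose exponent is
$$-\beta H(t\Delta,U)+N\,\mathrm{tr}(h^Tm)+p_N(U),\qquad m=UG. \tag{5}$$
Here $G$ has $K$ columns and independent $\mathcal N(0,1/N)$ entries. The entries of the $K\times K$ matrix $h-\eta I$ are parameters drawn uniformly from $[-\eta/2K,\eta/2K]$. For two independent samples $U^1,U^2$, write
$$\delta X=X^1-X^2,\qquad q=U^1(U^2)^T,\qquad Y=\mathbb E\langle I-q\rangle=\tfrac12\mathbb E\langle\delta U\,\delta U^T\rangle .$$
The susceptibility matrix $Y$ satisfies $0\preceq Y\preceq I$.

The term $p_N$ is Panchenko's perturbation. It is $N^{1/3}$ times a sum of independent Gaussian processes with covariances $\prod_l(a_l^Tq^{\circ p}a_l)^{n_l}$, where the $a_l$ are rational vectors and $q^{\circ p}$ is an entrywise power. Each process carries a rapidly decreasing weight and a parameter uniform in $[1,2]$. We use the following result (see [17], Section 5 of the second paper, and [18] for spherical spins):

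> If the self-overlap is fixed and the log-partition function has fluctuations $O(\sqrt N)$, then the matrix Ghirlanda–Guerra identities hold asymptotically, on average over the parameters. Under these identities, every limit law of $q$ is supported on symmetric positive semidefinite matrices.

The fluctuation bound holds here by bounded differences in the examples and Gaussian concentration in $G$ and $p_N$. Together with convexity in $h$, it also gives concentration of $m$ by the standard argument [19, Section 3.2]. Thus, on average over the parameters,
$$\mathbb E\big\langle\mathrm{dist}(q,\{0\preceq A\preceq I\})\big\rangle\to0,\qquad \mathbb E\big\langle\|m-\mathbb E\langle m\rangle\|^2\big\rangle\to0 . \tag{6}$$
We choose the weights so that the covariance of $p_N$ is $N^{2/3}$ times a function of $q$ with bounded derivatives. Dudley's bound then gives $\mathbb E\sup|p_N|\le C_*N^{5/6}$. If $\Phi(t)$ denotes (4) at $t\Delta$ with the exponent (5), it follows that $|\Phi(t)-F_N(t\Delta)|\le C_*\eta$ for large $N$.

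Call an error *negligible*, and write $\approx$, if it is a sum of terms of three kinds:

- terms bounded by $C_*(\rho+\eta)$;
- terms bounded by $K^{O(1)}e^{-c'L^2}$ with $c'>0$;
- terms that vanish as $N\to\infty$ on average over the parameters.

We choose $\rho$ and $\eta$ small after $K,\alpha,\beta$, take $N$ large, and discard a set of parameters of vanishing probability. Negligible errors are then smaller than any fixed power of $K$. Since $\theta$ and $\lambda$ lie between fixed powers of $K$, we may drop these errors.

Quantities without an index $\mu$ refer to one example. Define
$$r=\sigma(z)-\tau,\qquad \ell=r^2/2,\qquad f=\nabla_z\ell,\qquad \varphi_a=\sqrt K\,a\cdot f=r\;a\cdot g'(z),$$
where functions act on vectors componentwise. We also need
$$j=U^Te,\qquad S=Ub,\qquad \tau_u=\partial_u\tau=\frac1K\sum_kg'(y_k),\qquad Z=w\cdot\nabla_w\tau,\qquad \omega=\frac{|w|^2}{K-1}-1 .$$
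The variable $Z=K^{-1/2}\sum_ky_kg'(y_k)-u\tau_u$ has subgaussian norm $O(1)$. So do $r$ and $a\cdot g'(z)$ for fixed $U$ and unit $a\perp e$, since they are centred Lipschitz functions of $\xi$. Covariances refer to $\langle\cdot\rangle$, so that $\mathrm{Cov}(X,X')=\frac12\langle\delta X\,\delta X'\rangle$. The restoring curvature is the matrix
$$T=I+\beta\alpha K\;\mathbb E\big(\langle\nabla^2\ell\rangle-\beta\,\mathrm{Cov}f-\langle zf^T\rangle\big).$$

**Lemma 1.** *With $D=\Delta\Delta^T$,*
$$\Phi'(t)=t\,(\mathrm{tr}\,DT-A_1+A_2-A_3)+O(C_*\|\Delta\|^3), \tag{7}$$
*where*
$$A_1=\frac{\beta\alpha\sqrt K}{K-1}\sum_iD_{ii}\,\mathbb E\langle Zg''(z_i)\rangle,\qquad A_2=\frac{\theta^2K}{K-1}\,\mathbb E\,Z\,\mathrm{Cov}(\mathrm{tr}\,D\nabla^2\ell,\sigma),$$
$$A_3=\theta^2K\,\mathbb E\,\omega\,\mathrm{tr}(D\,\mathrm{Cov}f).$$
*Moreover,*
$$T\approx Y^{-1}. \tag{8}$$
*Finally, for unit vectors $a,a'$ and $v=(I-q)^Ta'$,*
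$$\begin{aligned}a'^TTa\approx{}& a\cdot a'+\theta^2\,\mathbb E\langle\varphi_a^1\varphi_v^2\rangle+\beta\alpha\sqrt K\,\mathbb E\langle\tau_u\,(a'\cdot S)\,a\cdot g'(z)\rangle\\&-\theta^2\sqrt K\,\mathbb E\,\tau_u\mathrm{Cov}\big((a'\cdot S)\varphi_a,\sigma\big).\end{aligned} \tag{9}$$

*Proof.* The derivatives of $\ell$ are bounded by $K^{O(1)}$. The data matrix has operator norm of order $\sqrt P$, so exchangeability of the examples gives $\mathbb E\langle|z|^2\rangle\lesssim K$. Replacing the true fields (3) of one example by $z$, in an observable or in the exponent, therefore changes the averages below by $O(C_*\|\Delta\|)$.

With $\nabla\ell$ evaluated at the true fields,
$$\Phi'(t)=t\,\mathrm{tr}D+\beta\alpha K\,\mathbb E\langle\nabla\ell\cdot(\Delta w-tDz)\rangle+O(C_*\|\Delta\|^3).$$
Expand $\langle\nabla\ell\rangle$ to first order in the offset $t\Delta w$ of this example. The first-order coefficient is $\langle\nabla^2\ell\rangle-\beta\,\mathrm{Cov}f$. Both coefficients depend on $w$ only through $\tau$, so they are invariant under permutations of the components of $w$. Averaging over permutations turns $w$ into $0$ and $ww^T$ into $(1+\omega)\Pi$. Next, integration by parts in $w$ and direct differentiation give
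$$\mathbb E\,\omega X(\tau)=\frac{\mathbb E\,ZX'(\tau)}{K-1},\qquad \partial_\tau\langle X\rangle=\langle\partial_\tau X\rangle+\beta\,\mathrm{Cov}(X,\sigma).$$
Applying these to $\langle\mathrm{tr}\,D\nabla^2\ell\rangle$ yields (7).

For (8), let $\bar m=\mathbb E\langle m\rangle$. Integration by parts in $G$ gives $\bar m=Yh$. For a fixed $K\times K$ matrix $W$, consider the tangent vector field $\mathcal X(U)=WG^T-mW^TU$. It equals $\sum(\mathcal L\,\mathrm{tr}W^Tm)\,\mathcal L$, summed over the generators $\mathcal L$ of the coordinate rotations. These are divergence free and satisfy $\sum\mathcal L^2U=-(N-K)U$. Hence $\mathrm{div}\,\mathcal X=-(N-K)\,\mathrm{tr}W^Tm$, and integration by parts in $U$ yields
$$\begin{aligned}(N-K)\,\mathrm{tr}W^T\bar m={}&N\,\mathbb E\langle\mathrm{tr}\,h^T(WG^TG-mW^Tm)\rangle+\mathbb E\langle\mathcal Xp_N\rangle\\&-\beta P\,\mathbb E\langle f^T(WG^T\zeta-mW^Tz)\rangle .\end{aligned}$$
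Gaussian integration by parts bounds the $p_N$ term by $C_*N^{2/3}\|W\|$. Integrate the term containing $G^T\zeta$ by parts in $\zeta$. The derivative of $\tau$ carries the factor $G^Tb$, which tends to zero. Use $G^TG\to I$, and replace $m$ by $\bar m$ according to (6). As $W$ is arbitrary, we obtain $h=T\bar m$ up to $O(C_*\eta(\rho+\eta))$ and a term that vanishes as $N\to\infty$. Since $\|h^{-1}\|_{\rm op}\le2/\eta$, this gives $TY\approx I$. The bound $\|T\|\le K^{O(1)}$ then gives (8).

Lastly, integration by parts in $\zeta$ shows that
$$\begin{aligned}\mathbb E\langle(a'\cdot z)(a\cdot f)\rangle\approx{}&\mathbb E\big\langle a'^T\nabla^2\ell\,a-\beta(a\cdot f)(a'\cdot f)+\beta(a\cdot f^1)\,a'^Tqf^2\big\rangle\\&+\mathbb E\,\tau_u\partial_\tau\langle(a'\cdot S)(a\cdot f)\rangle .\end{aligned}$$
Substituting this into the definition of $T$ gives (9). ∎

To evaluate these expressions we pass to averages over the training set. Write $[X]=P^{-1}\sum_\mu X(\xi^\mu)$ and $\|X\|_{\rm emp}=[X^2]^{1/2}$. Exchangeability gives $\mathbb E\langle X\rangle=\mathbb E\langle[X]\rangle$. The symbols $\mathbb E_\xi$ and $\|\cdot\|_p$ refer to a fresh input at fixed weights. We use two standard estimates [20].

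First, if $\|\pi\|_4\lesssim1$ and $\psi$ is a fixed Lipschitz function, symmetrization and the contraction principle give
$$\mathbb E\sup_{|n|\le1}\big|[\pi\,\psi(n\cdot\zeta)]-\mathbb E_\xi\,\pi\,\psi(n\cdot\zeta)\big|\lesssim\sqrt{N/P}. \tag{10}$$

Second, let a family of functions $X$ be indexed by a subset of $\mathbb R^M$ of diameter $K^{O(1)}$, with $M\ge N$. Suppose that it is $K^{O(1)}$-Lipschitz in $L^1$, both for the input distribution and for the empirical distribution when the data matrix has norm at most $3\sqrt P$. Suppose also that $\|X\|_4\le V$ and $\|X\|_p\le\Lambda p$ for all $p\ge1$, or alternatively that $\|X\|_2\le V$ and $|X|\le\Lambda$. Apply Bernstein's inequality on a net whose mesh is a high power of $1/K$. For $\Lambda\ge1$ this gives, with probability tending to one,
$$\sup\big|[X]-\mathbb E_\xi X\big|\le L^{O(1)}\big(V\sqrt{M/P}+\Lambda M/P\big). \tag{11}$$
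In every application below the Lipschitz condition follows from Cauchy–Schwarz, because the parameter derivatives contain at most two unbounded linear forms in $\xi$.

**Lemma 2.** *Let $\nu=K^{-1/2-\epsilon/4}$. With probability tending to one, the Gibbs probability of $|j-b|>\nu$ is at most $e^{-N}$ for all $\|\Delta\|\le\rho$, with or without the perturbation. Moreover, $\mathbb E\langle\mathbf 1\{|r|>L\}\rangle$ is negligible.*

*Proof.* At $\Delta=0$ we have $R_{ik}=S_i/\sqrt K$, so (2) gives
$$\varepsilon_g=\tilde\Gamma(1)+\tfrac12c_1^2|j-b|^2+O(K^{-3/2}). \tag{12}$$
Let $U_0$ be the image of $U$ under the planar rotation taking $j$ to $b$. Under the uniform measure, $j$ is uniform on the sphere and independent of $U_0$. Also $\|U-U_0\|\le2|j-b|$. Put $\nu_j=\max(\nu,|j-b|)$. Then $(\ell(U)-\ell(U_0))/\nu_j$ is a product of two variables of subgaussian norm $O(1)$, so (11) bounds its deviation by $L^{O(1)}/\sqrt\alpha=o(\nu)$. Therefore
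$$\big(H(0,U)-H(0,U_0)\big)/P=\tfrac12c_1^2|j-b|^2+o(\nu_j^2).$$
Restoring $\Delta$ and the perturbation changes the exponent by $N$ times a negligible amount. Now condition on $U_0$ and compare with the cap $|j-b|\le\nu/2$, whose measure is at least $e^{-O(NL)}$. The first claim follows because $\beta P\nu^2\ge NK^{\epsilon/2}$.

For the second claim, remove the example from the exponent. Its true residual then has subgaussian tails, since the input is independent of the weights. Reinserting it reweights by a decreasing function of the absolute residual, which can only decrease the tail probability. ∎

From now on we restrict to frames with $|j-b|\le\nu$, so that $|S-e|=|U(b-j)|\le\nu$. We also clip the factor $r$ in $\varphi_a$ to $[-L,L]$. Both changes are negligible by Cauchy–Schwarz, as is the restriction to data for which (11) holds.

Distances between two frames are measured by
$$d_i=|\delta U_i|\ \ (1\le i\le K),\qquad d_0=\sqrt K\,|\delta j|,\qquad d^2=\frac1K\sum_{i=0}^Kd_i^2,\qquad \varrho_a^2=d^2+\sum_{i=1}^Ka_i^2d_i^2 .$$
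All $d_i$ are at most $2$. Define also
$$\psi_0=\sqrt K(j-b)\cdot\zeta,\qquad \psi_i=\tilde g(z_i),\qquad \gamma=|\nabla_w\tau|^2,\qquad \kappa=2\tilde\Gamma(1)\tilde\Gamma'(1)>0 .$$

**Lemma 3.** *With probability tending to one, the following hold for all such frames and all unit vectors $a,a'$:*
$$\|\delta\sigma\|_{\rm emp}\lesssim d,\qquad \|a\cdot\delta g'(z)\|_{\rm emp}\lesssim\varrho_a,\qquad \|\delta\varphi_a\|_{\rm emp}\lesssim\varrho_a+\sqrt K|a\cdot e|\,d; \tag{13}$$
$$[\varphi_a\varphi_{a'}]=\kappa\,a\cdot a'+O(K^{-1/2})\quad(a,a'\perp e),\qquad \|\varphi_e\|_{\rm emp}\lesssim\sqrt K; \tag{14}$$
$$[\gamma\,\delta\psi_i\,\delta\sigma]=\gamma_0\,\mathbb E_\xi\,\delta\psi_i\,\delta\sigma+o(K^{-1/2})\,d_i\,d\qquad(0\le i\le K). \tag{15}$$
*Here $\gamma_0=\tilde\Gamma'(1)+o(1)$ is a constant.*

*Proof.* Let $\psi$ have bounded first and second derivatives, with $\psi'$ of Gaussian mean zero. The centred variable $a\cdot\delta\psi(z)$ has gradient
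$$\sum_ia_i\psi'(z_i^1)\,\delta U_i+\sum_ia_i\,\delta\psi'(z_i)\,U_i^2 .$$
The first sum has independent centred terms, and the second has orthogonal terms. The Gaussian Poincaré inequality in $L^4$ therefore gives
$$\|a\cdot\delta\psi(z)\|_4^2\lesssim\sum_ia_i^2d_i^2 . \tag{16}$$
Taking $\psi=g'$ and $\psi=\tilde g$ shows that $\|a\cdot\delta g'\|_4\lesssim\varrho_a$ and $\|\delta\sigma\|_4\lesssim d$.

Next apply (11) with $\Lambda=O(1)$ and negligible $V$. For unit $n$ and unit $a'\perp e$ we get
$$[(|n\cdot\zeta|-L)_+^2]\le L^{O(1)}N/P,\qquad [(|a'\cdot g'(z)|-L)_+^2]\le L^{O(1)}/\alpha . \tag{17}$$

Let $X$ be $a\cdot\delta g'$, or $\delta\sigma=e\cdot\delta g$ with $a=e$. Let $A$ be $1$, the clipped residual, or $a'\cdot g'(z)$ with $a'\perp e$. To prove (13) it suffices to show $\|AX\|_{\rm emp}\lesssim\varrho_a$, since $|e\cdot g'|\lesssim\sqrt K$. Write $\delta U_i=d_in_i$ with unit $n_i$, so that
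$$\delta\psi(z_i)=d_i\,(n_i\cdot\zeta)\int_0^1\psi'(z_i^2+s\,\delta z_i)\,ds .$$
Define $\hat X$ by clipping each prefactor $n_i\cdot\zeta$ to $[-L,L]$, and $\hat A$ by clipping $A$. We have $|\hat X|\lesssim L\sqrt Kd$ and $|A|\lesssim\sqrt K$. Hence (17) gives
$$[(A-\hat A)^2\hat X^2]+[A^2(X-\hat X)^2]\le L^{O(1)}Kd^2/\alpha=o(d^2).$$
The function $(\hat A\hat X/\varrho_a)^2$ has mean $O(1)$ by (16) and is bounded by $O(L^4K)$. Its second moment is therefore $O(L^4K)$. Treat the ratios $d_i/\varrho_a\le\sqrt K$ as additional parameters. Then (11) bounds the deviation by $L^{O(1)}\sqrt{K/\alpha}=o(1)$, which proves (13).

In (14) the deviation of $[\varphi_a\varphi_{a'}]$ is at most $L^{O(1)}/\sqrt\alpha=o(K^{-1/2})$. To compute its mean, write
$$r=e\cdot\tilde g(z)-e\cdot\tilde g(y)+c_1(j-b)\cdot\zeta .$$
Drop the last term, and replace $u$ in $y$ by an independent copy. By (16), this changes $r$ by $O(K^{-1/2})$ in $L^4$. Now $y$ is independent of $z$, and the coordinates of $z$ are independent. Expanding the fourth moment and using $\mathbb E\tilde g\tilde g'=0$ gives $\kappa\,a\cdot a'+O(1/K)$. The bound on $\varphi_e$ follows from $[r^2]\lesssim1$, again by (11).

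For (15), expand $\delta\sigma=K^{-1/2}\sum_k\delta g(z_k)$ and clip as before. Each term has only $O(N)$ parameters. By (11) and (17), the total deviation is at most
$$L^{O(1)}\sqrt{N/P}\;K^{-1/2}\sum_kd_id_k\le L^{O(1)}\alpha^{-1/2}d_i\,d .$$
The variable $\gamma$ is the empirical variance of the $g'(y_k)$. Thus $\mathbb E(\gamma\mid u)$ is even in $u$, has second derivative $O(1/K)$, and equals $\gamma_0+O(u^2/K)$. Replacing $\gamma$ by $\gamma_0$ in the mean costs $O(d_id/K)$. ∎

We can now show that every unit freezes. Put $\chi=\min(1,1/\theta)$.

**Lemma 4.** *For $0\le i\le K$ one has $\mathbb E\langle d_i^2\rangle\lesssim\chi$.*

*Proof.* Let $\pi=Z-\mathrm{div}_w\nabla_w\tau$. It has $\|\pi\|_4\lesssim1$ and $\mathbb E(\pi\mid\zeta)=0$. Since $\psi_i$ does not depend on $w$, integration by parts in $w$ and (10) give
$$\tfrac12\beta\,\mathbb E\langle[\gamma\,\delta\psi_i\,\delta\sigma]\rangle\approx\mathbb E\langle[\pi\psi_i]\rangle\lesssim\sqrt{N/P}. \tag{18}$$
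By (6) we may suppose $0\preceq q\preceq I$. Then $\sum_k|q_{ik}|^p\le(q^2)_{ii}\le q_{ii}$ for $p\ge3$. Hence, for $i\ge1$,
$$\sqrt K\,\mathbb E_\xi\,\delta\psi_i\,\delta\sigma=2\Big(\tilde\Gamma(1)-\sum_k\tilde\Gamma(q_{ik})\Big)\ge\tilde\Gamma(1)\,d_i^2 .$$
For $i=0$ the left side equals $c_1d_0^2$. Inserting (15) into (18) yields
$$\mathbb E\langle d_i^2\rangle\lesssim1/\theta+o(1)\,\mathbb E\langle d_id\rangle .$$
Take the maximum over $i$ and absorb the last term. ∎

Write $Y_a=a^TYa$. Lemma 4 gives
$$\mathrm{tr}\,Y\lesssim K\chi,\qquad Y_e\lesssim\chi/K,\qquad \mathbb E\langle\varrho_a^2\rangle\lesssim\chi .$$
This is not yet enough for stability. A single eigenvalue of $Y$ of order $K\chi$ would describe a collective mode along which the system could escape. The next lemma rules this out. By (8) such a mode would be soft, whereas by (9) it would be stiff.

**Lemma 5.** *For unit $a\perp e$,*
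$$a^TTa=1+\kappa\theta^2Y_a+O\big(\theta^2\chi+\theta^2\sqrt{\chi Y_a}\big)+o(\theta+\lambda). \tag{19}$$
*If $\alpha\le K^2$ or $\lambda\le1$, then*
$$Y\preceq O(\chi)\,(\Pi+ee^T/K). \tag{20}$$

*Proof.* We estimate the three averages in (9) for $a'=a$ and for $a'=e$. Put $s=|\delta U^Ta'|$, so that $\mathbb E\langle s^2\rangle=2Y_{a'}$.

By (6), $q$ is asymptotically symmetric, so we may take $v=\frac12\delta U\delta U^Ta'$. Then
$$|v|\le s,\qquad |v|\le\sqrt K\,d\,s,\qquad \sqrt K|v\cdot e|\le d_0s/2\le s .$$
Now (13) and (14) give
$$[\varphi_a^1\varphi_v^2]=[\varphi_a^2\varphi_v^2]+[\delta\varphi_a\,\varphi_v^2]=\kappa\,a\cdot v+O\big((\varrho_a+d_0)s\big),$$
where superscripts label replicas. The first average therefore contributes $\kappa\theta^2a'^TYa+O(\theta^2\sqrt{\chi Y_{a'}})$.

In the second average, $a\cdot g'=a\cdot\tilde g'$ and $\mathbb E_\xi\tau_u\tilde g'(z_i)=\tilde\Gamma'(S_i/\sqrt K)=O(K^{-2})$. Use (10) and $\sum_i|a_i|\le\sqrt K$. The contribution is at most $\max|a'\cdot S|\cdot O(\lambda+\theta\sqrt K)$. For $a'=a$ this is $o(\lambda+\theta)$, since $|a\cdot S|\le\nu$.

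For the third average, the identity $\delta S=\delta U(b-j^1)-U^2\delta j$ gives $|a'\cdot\delta S|\le\nu s+d_0/\sqrt K$. By (13) and (14), the contribution is bounded by a constant times
$$\theta^2\sqrt K\;\mathbb E\big\langle\big(\max|a'\cdot S|\,\varrho_a+\nu s+d_0/\sqrt K\big)\,d\big\rangle .$$
This is $O(\theta^2\chi+\theta^2\sqrt{\chi Y_a})$ for $a'=a$, and $O(\theta^2\chi\sqrt K)$ for $a'=e$.

This proves (19). Since $|e^TYa|\le\sqrt{Y_eY_a}$ and $\theta^2\chi\le\theta$, it also proves
$$|e^TTa|\lesssim\theta^2\sqrt{\chi Y_a/K}+\theta\sqrt K+\lambda. \tag{21}$$

Because $Y\preceq2\Pi Y\Pi+2Y_e\,ee^T$, for (20) it remains to bound $\Pi Y\Pi$. If $\theta\lesssim1$, the bound $Y\preceq I$ suffices. This includes the case $\lambda\le1$, $\alpha>K^2$. We may therefore assume $\theta\ge1$ and $\alpha\le K^2$, which gives $\lambda\lesssim\theta$.

Let $a\perp e$ be a top unit eigenvector of $\Pi Y\Pi$, and set $x=\theta Y_a$. Then $Ya=Y_a\,a+(e^TYa)\,e$. By (8), (19) and (21),
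$$1\approx a^TYTa=Y_a\,a^TTa+(e^TYa)\,e^TTa\ge\kappa x^2-O\big(x^{1/2}+x+x^{3/2}\big).$$
Hence $x\lesssim1$. ∎

*Proof of Theorem 1.* We evaluate the remaining terms of (7). Integration by parts in $w$ gives
$$\mathbb E_\xi Zg''(z_i)=(K-1)K^{-1/2}\,\Gamma''(S_i/\sqrt K).$$
Here $S_i/\sqrt K=(1+o(1))/K$ and $\Gamma''(t)=c_3^2t+O(t^3)$. The deviation (10) contributes $O(\theta/K)\,\mathrm{tr}D$, and $\theta/K=o(\lambda)$. Thus
$$A_1=(1+o(1))\,\lambda\,\mathrm{tr}D .$$

In $A_2$ and $A_3$ we may assume $|Z|\le L$, $|\omega|\le L/\sqrt K$ and $|r|\le L$, at negligible cost. For a unit eigenvector $a$ of $D$,
$$a^T\nabla^2\ell\,a=K^{-1}(a\cdot g')^2+K^{-1/2}\,r\sum_ia_i^2g''(z_i).$$
Its replica difference is bounded by a constant times
$$K^{-1/2}\Big(|a\cdot\delta g'|+|\delta\sigma|+L\sum_ia_i^2|\delta z_i|\Big).$$
So (13) and Lemma 4 give
$$|A_2|+|A_3|\lesssim L^2K^{-1/2}\,\theta^2\chi\;\mathrm{tr}\,D(I+Kee^T). \tag{22}$$

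Consider case (a), with $c\le1$, so that (20) applies. Up to negligible errors, (8) gives
$$T\succeq I\qquad\text{and}\qquad T\succeq c'\chi^{-1}(I+Kee^T),$$
where $c'>0$ depends only on $g$. Since $\theta^2\chi\le1/\chi$, the right side of (22) is $o(\mathrm{tr}\,DT)$. Either $\lambda\le1-\epsilon$, or $\alpha\le cK^2$. In the latter case $\lambda\le c_3^2\sqrt c\,\theta\le c'/(2\chi)$ if $c$ is small. In both cases $\lambda\,\mathrm{tr}D\le(1-\epsilon+o(1))\,\mathrm{tr}\,DT$, and hence
$$\Phi'(t)\ge(\epsilon t-o(1))\|\Delta\|^2 .$$

In case (b), $D$ is a multiple of $\Pi$. Sum (19) over an orthonormal basis of $e^\perp$ and use $\mathrm{tr}\,Y\lesssim K\chi$. Together with (22), this gives
$$\mathrm{tr}\,DT-A_1+A_2-A_3\le\big(1+O(\theta)-(1-o(1))\lambda\big)\|\Delta\|^2 .$$
We have $\theta/\lambda=K/(c_3^2\sqrt\alpha)$, so the $O(\theta)$ term is at most $\epsilon\lambda/4$ if $C$ is large. Since $\lambda\ge1+\epsilon$, the bracket is at most $-0.54\,\epsilon$ for large $K$.

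In both cases, average over the perturbation parameters and integrate over $t$. The discarded parameters do not contribute in the limit, because $|\Phi'|\le C_*$. Finally let $N\to\infty$ and then $\eta\to0$. ∎

*Proof of Theorem 2.* The free energy before averaging concentrates around $F_N(\Delta)$ by bounded differences. It is $C_*$-Lipschitz on $\|\Delta\|\le\rho$ whenever the data matrix has norm at most $3\sqrt P$. A finite net therefore transfers Theorem 1(a), uniformly in $\Delta$, to typical data.

Let $\mathcal W=\{\|\Delta\|\le\rho/2\}$. Let $\mathcal B$ consist of the configurations with $\|\Delta\|\le\rho$ that lie outside $\mathcal W$ or have $|j-b|>\nu$. By Theorem 1(a) and Lemma 2, the Gibbs mass of $\mathcal B$ is at most $e^{-\epsilon\rho^2N/20}$ times that of $\mathcal W$. By stationarity, this ratio bounds the probability that the chain is in $\mathcal B$ at any given time. The chain cannot leave $\mathcal W$ without visiting $\mathcal B$. A union bound and (12) prove the first assertion.

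For the second, (11) gives $H/P=\varepsilon_g+o(1)$ uniformly in $J$. The ball $\|J-B\|\le1/K$ has $\varepsilon_g=o(1)$ and uniform measure at least $e^{-O(NKL)}$. Since $\beta P\ge NK^{1+\epsilon}$, the Gibbs measure concentrates on $\varepsilon_g=o(1)$. ∎

In summary, the unspecialized state of a large orthonormal soft-committee machine loses its stability at a number of examples of order $NK^2\max(1/\beta,K)$. The formula of [5], including its constant, is correct for $\beta K\to0$. The limits of high temperature and large width do not commute, and at every fixed temperature the threshold is of order $NK^3$.

The crossover may require large networks. The replica-symmetric estimates of [6] place the freezing for the error function near $\theta\approx110$. Heuristically this corresponds to $\beta K\approx10^3$, far beyond the simulations of [5].

Three questions remain open. For students that are only normalized, Theorem 1 describes the free energy at vanishing student overlaps, and we have not proved stability against changes of those overlaps. Theorem 2 starts the dynamics in equilibrium within the plateau, and a quench from random weights would require control of aging. Finally, the exact prefactor of $NK^3$ should depend on the full overlap distribution of the frozen state, which the present method does not determine.
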